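# Almost Optimal Decentralized Nonconvex Minimax Optimization on Unknown, Adversarially Changing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic nonconvex-strongly-concave minimax optimization by $n$ workers whose directed network is rewired in every round by an oblivious adversary. The workers have no mixing matrix and know only that each graph is strongly connected. In a round, each draws one sample and broadcasts logarithmically many model-sized vectors and $O(n)$ scalars. Suppose the sample losses are smooth and concave in the dual variable, and each local gradient differs from the average by a $\delta$-Lipschitz map. We find an $\epsilon$-stationary point in
$$\frac{L\Delta}{\epsilon^2}\Big(\sqrt\kappa+n\min\Big\{\frac\delta\mu,\sqrt{\frac\delta\mu}\Big\}+\frac{\kappa\sigma}{n\epsilon}\Big)$$
rounds, up to a start-up cost, logarithms and a factor $\kappa^{o(1)}$. Under the mean-square form of these assumptions, we prove a matching lower bound for zero-respecting algorithms. It already holds on a static ring, and its first and last terms hold on the complete graph. For similar data, an adversarial network is therefore essentially as fast as a parameter server. The main tool is a general protocol that produces a minibatch estimate of size $b$ in $\tilde O(\sqrt b)+O(b/n)$ rounds on every such network, using coded packets that need not be decodable.

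## 1 Introduction

Robust learning and multi-agent policy evaluation lead to the problem
$$\min_{x\in\mathbb R^{d_1}}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$
Here $\mathcal Y\subseteq\mathbb R^{d_2}$ is nonempty, closed and convex. Each $f_i$ is $L$-smooth and $\mu$-strongly concave in $y$, and only worker $i$ can sample its gradient. We write $\kappa=L/\mu$ and seek $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

Xian, Huang, Zhang and Huang [1] solve (1) with DM-HSGD, which combines variance reduction and gradient tracking. It allows non-identical data and directed links, and it has a linear speedup in $n$. However, it needs a fixed doubly stochastic matrix $W$. Its bound, including the leading term, carries the factor $\kappa^3(1-\lambda_W)^{-2}$, where $\lambda_W=\|W-\mathbf 1\mathbf 1^T/n\|_2$. On the ring used in their experiments, this factor has order $\kappa^3n^4$.

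A main reason to decentralize is that the network cannot be relied on. We therefore ask how many rounds (1) takes when nothing is promised except connectivity. Spanning trees cannot be maintained in this setting, and a worker does not even know who hears it. Our contributions are as follows.

1. We show that every such network can emulate a minibatch oracle (Theorem 1). Once a query point is chosen, some worker obtains an estimate worth $b$ samples within $\tilde O(\sqrt b)+O(b/n)$ rounds. Even on a static ring, only $O(\min\{t^2,nt\})$ samples can be drawn at a new point in $t$ rounds.
2. We build on this an algorithm for (1), the Coded Decentralized Minimax method, or CoDM (Theorem 2). With the sample losses of [1], its leading term is $O(\kappa\sigma L\Delta/(n\epsilon^3))$, with no network factor and no logarithm.
3. We prove matching lower bounds (Theorem 3). They identify how dissimilar the data can be before the network matters. They also show that the network matters even for identical data if the samples are only mean-square smooth.

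Section 2 reviews earlier work. Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. The theorems are proved in Appendix A.

**Table 1: Rounds with one sample per worker per round.** We omit $L,\Delta,\sigma$, start-up costs, logarithms and $\kappa^{o(1)}$. We put $\varphi=\min\{\delta/\mu,\sqrt{\delta/\mu}\}$. The last three rows take $\omega=1$ in Assumption 5.

| Name | Rounds | Network |
|---|---|---|
| VR-SPDE [2] | $\kappa^{3/2}\epsilon^{-3}$ | one machine |
| DM-HSGD [1] | $\kappa^3(1-\lambda_W)^{-2}(\epsilon^{-2}+\epsilon^{-3}/n)$ | fixed, doubly stochastic |
| DREAM [3] | $\kappa^2(1-\lambda_W)^{-1/2}\epsilon^{-2}+\kappa^3\epsilon^{-3}/n$ | fixed, symmetric |
| CoDM | $(\sqrt\kappa+n\varphi)\epsilon^{-2}+\kappa\epsilon^{-3}/n$ | unknown, directed, changing |
| Lower bound | $(\sqrt\kappa+n\varphi)\epsilon^{-2}+\kappa\epsilon^{-3}/n$ | static ring |
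| Lower bound | $\sqrt\kappa\,\epsilon^{-2}+\kappa\epsilon^{-3}/n$ | every network |

## 2 Related Works

### 2.1 Centralized Minimax Optimization

With exact gradients, the complexity is $\tilde\Theta(\sqrt\kappa\epsilon^{-2})$ [4, 5, 6]. With variance reduction, SREDA [7] uses $O(\kappa^3\epsilon^{-3})$ samples. VR-SPDE [2] uses $O(\kappa^{3/2}\epsilon^{-3})$ for stationarity of the Moreau envelope, and Zhang, Wu and Yang [8] show that this is tight under mean-square smoothness alone. That is the case $\omega=\kappa$ of our assumptions.

Our optimizer uses several known ideas. It applies accelerated proximal point iterations [9, 4] recursively. Its gradient estimator follows nested and tree-based variance reduction [10, 11]. Its iterates carry a normal vector, as in [2].

Our hard instances combine zero-chains [12], Bernoulli oracles [13], dual chains [5, 6], the quadratic lifting of [8], and the splitting of a chain between distant workers [14, 15].

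### 2.2 Decentralized Optimization

DREAM [3] treats dual constraints and improves the communication cost of [1] on a fixed undirected network. For nonconvex minimization on time-varying networks, [16, 17] give optimal rates in terms of the quality of supplied gossip matrices. Subgradient-push [18] handles changing directed graphs. It requires out-degrees, and its worst-case bounds are exponential in $n$.

Tyurin and Richtárik [19] are closest to our view of a minibatch as something that takes time to collect. They use spanning trees of a known graph for minimization under bounded variance. Our counting of causal chains is related to their lower bound.

### 2.3 Dynamic Networks and Coding

Our network model is the directed, oblivious form of the model of Kuhn, Lynch and Oshman [20]. Random linear network coding [21] delivers all $n$ inputs to all workers in $O(n)$ rounds [22]. Lemma 1 and our global requests are this known technique.

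That technique is too slow when $\sqrt b\ll n$. In so short a time, only some workers learn the query point, and their packets need not be decodable. Lemmas 4 and 5 overcome these two obstacles and are, to our knowledge, new. Conflicts between workers are resolved by a longest-chain rule, as in [23].

## 3 Proposed New Algorithm

### 3.1 Preliminaries

**Rounds.** The workers have identifiers $1,\dots,n$ and share a clock. They know $n$ and the constants of Section 4. In round $\tau$, worker $i$ chooses at most two points $z=(x,y)$, draws a fresh sample $\xi$, and obtains the stochastic gradient $g_i(z;\xi)$ at these points. It then broadcasts one message, which reaches its out-neighbors in a directed graph $\mathcal G_\tau$. Real arithmetic is exact.

**Requests.** A *request* names one or two points, an integer size $b\ge1$, and a type, *local* or *global*. At worker $i$ it defines the random vector
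$$X_i=g_i(z;\xi)\qquad\text{or}\qquad X_i=g_i(z';\xi)-g_i(z;\xi).$$
It asks for an estimate of $\bar\gamma=\frac1n\sum_i\mathbb EX_i$.

A *scheduled method* is a sequential algorithm that sees the data only through requests whose number, sizes and types are fixed in advance. The points may be chosen adaptively.

**Iterates.** An *iterate* is a triple $u=(x,y,\nu)$, where $y\in\mathcal Y$ and $\nu$ lies in the normal cone of $\mathcal Y$ at $y$. For $\lambda\in[\mu,8L]$ define
$$G(u)=(\nabla_xf(x,y),\ \nu-\nabla_yf(x,y)),\qquad A_\lambda(u)=G(u)+(4Lx,\ (\lambda-\mu)y).$$
We use the pair of dual norms
$$\|z\|_\lambda^2=L\|x\|^2+\lambda\|y\|^2,\qquad |r|_\lambda^2=\|r_x\|^2/L+\|r_y\|^2/\lambda.$$

### 3.2 Coded Decentralized Minimax Method

CoDM has two layers. Algorithm 1 runs any scheduled method on the network. Algorithm 2 is a scheduled method for (1).

**The network layer.** A *version* consists of a height $h$, a birth round, its creator's identifier, and the memory of the scheduled method after $h$ requests. A version is better if it has greater height. Ties go to the earlier birth and then to the smaller identifier. All workers start with the same version of height zero.

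Each version has a timetable that starts after its birth and depends on its next request. Put
$$k=\lceil4\sqrt b\rceil,\qquad J=\lceil\log_{4/3}(8k)\rceil.$$

- If the request is local and $n\ge4Jk$, wait $4Jk$ rounds. Then repeat phases of $k$ sampling rounds followed by $12J^3k$ coding rounds. The target rank is $k$.
- Otherwise, wait $n-1$ rounds. Then run one phase of $\lceil b/n\rceil$ sampling rounds and $n$ coding rounds. The target rank is $n$.

The *sources* of a phase are the workers that hold the version throughout its sampling rounds. Source $i$ averages its draws of $X_i$ into $\gamma_i$, draws $s_i\sim N(0,1)$, and creates the packet $(e_i,s_i,s_i\gamma_i)$, where $e_i$ is the $i$-th unit vector.

Every linear combination of packets has the form
$$\Big(c,\ \langle c,s\rangle,\ \sum_ic_is_i\gamma_i\Big).$$
We call $c$ the *header*. The *rank* of a worker is the dimension of the span $V$ of its headers.

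For target rank $n$, a worker that reaches the target solves for all $\gamma_i$ and answers with their mean. For target rank $k$, it computes the orthogonal projection $p=P_Vs$ from the first two entries of its packets. It then forms the packet with header $p$ and answers
$$\hat\gamma=\frac1{\|p\|^2}\sum_ip_is_i\gamma_i. \tag{2}$$

---
**Algorithm 1** One round at worker $i$

1. In a sampling round of the current version, draw $X_i$.
2. Broadcast the version. In a coding round, attach one combination of all packets held, with fresh $N(0,1)$ coefficients.
3. Adopt the best of the current and received versions. Keep exactly the packets that belong to this version and its current phase.
4. If the rank has reached the target, answer the request and advance the scheduled method. Adopt the result as a new version of the next height.

---

**The optimization layer.** Let $\ell=\lfloor\sqrt{\ln(8\kappa)}\rfloor$ and $\rho=(8\kappa)^{1/\ell}$. We define three routines at each level $\lambda\in\{\mu,\rho\mu,\dots,\rho^\ell\mu=8L\}$, for $\theta\in(0,1]$.

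$\mathrm{Measure}_\lambda(u,u',\theta)$ estimates $A_\lambda(u')-A_\lambda(u)$. The only unknown part is a gradient difference. It is obtained from one request of size $\lceil48\omega L/(\lambda\theta^2)\rceil$, which is local if $\delta\le\theta\lambda/16$ and global otherwise.

$\mathrm{Move}_\lambda(u,r,\theta)$ seeks $u'$ with $A_\lambda(u')-A_\lambda(u)\approx r$. It starts from $u'=u$ and repeats the following update $\lceil3\ln(2/\theta)\rceil$ times:
$$u'\leftarrow\mathrm{Step}_\lambda\big(u',\ r-\mathrm{Measure}_\lambda(u,u',\theta/12)\big).$$

$\mathrm{Step}_\lambda(u,r)$ solves the same problem to constant accuracy. For $\lambda=8L$ it returns
$$x'=x+\frac{r_x}{4L},\qquad y'=P_{\mathcal Y}\Big(y+\frac{\nu+r_y}{\lambda-\mu}\Big),\qquad \nu'=\nu+r_y-(\lambda-\mu)(y'-y). \tag{3}$$
For $\lambda<8L$, put $\lambda'=\rho\lambda$, $\alpha=1/(2\sqrt\rho)$, $K=\lceil\alpha^{-1}\ln(100\rho)\rceil$ and $v_0=y_0=y$. For $l=0,\dots,K$ compute
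$$\begin{aligned}
\tilde y_l&=(y_l+\alpha v_l)/(1+\alpha),\\
u_{l+1}&=\mathrm{Move}_{\lambda'}\big(u,\ r+(0,(\lambda'-\lambda)(\tilde y_l-y_0)),\ 1/(100\rho^2)\big),\\
q_l&=(\lambda'-\lambda)(\tilde y_l-y_{l+1}),\\
v_{l+1}&=(1-\alpha)v_l+\alpha y_{l+1}-2\alpha q_l/\lambda,
\end{aligned} \tag{4}$$
and return $u_{K+1}$.

One more routine is used at the start and at the end. $\mathrm{Prox}(u)$ starts from $u'=u$ and makes $\lceil\log_2(2\kappa(1+\Gamma/\epsilon))\rceil$ updates. Each obtains an estimate $\hat e$ of $G(u')+(4L(x'-x),0)$ from a global request of size $\lceil36\kappa^2\sigma^2/\epsilon^2\rceil$, and sets $u'\leftarrow\mathrm{Step}_\mu(u',-\hat e)$.

Let $T$ be the least power of two with $T\ge40L\Delta/\epsilon^2$. Put
$$\bar\sigma=\frac{\sigma}{\sqrt\omega\,\epsilon},\qquad \theta_j=\frac1{300}\Big(\frac1{\log_2T}+\min\Big\{\frac{2^j}{\bar\sigma},\frac{\bar\sigma}{2^j}\Big\}^{1/4}\Big)\quad(0\le j<\log_2T).$$

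---
**Algorithm 2** The scheduled method

1. Set $u_0=\mathrm{Prox}((x^{\rm in},y^{\rm in},0))$.
2. Obtain an estimate $\hat G_0$ of $G(u_0)$ from a global request of size $\lceil400\kappa\sigma^2/\epsilon^2\rceil$.
3. For $t=1,\dots,T-1$:
   - Set $u_t=\mathrm{Move}_\mu(u_{t-1},-\hat G_{t-1},1/20)$.
   - Let $2^j$ be the largest power of two dividing $t$. Issue the request of $\mathrm{Measure}_\mu(u_{t-2^j},u_t,2^{-j}\theta_j)$, with its size capped at $\lceil4\kappa\sigma^2/(\theta_j\epsilon)^2\rceil$.
   - Add the resulting estimate of $G(u_t)-G(u_{t-2^j})$ to $\hat G_{t-2^j}$ to obtain $\hat G_t$.
4. Output the $x$-part of $\mathrm{Prox}(u_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$.

---

### 3.3 Discussions on Coding and Variance Reduction

Two examples motivate the design. The proofs do not use them.

**Example 1.** On a ring, $t$ ordinary gossip steps average over about $\sqrt t$ workers. Thus $t$ sampling rounds followed by $t$ gossip rounds divide the variance by about $t^{3/2}$. For fixed $\kappa$, Algorithm 2 needs a factor of about $4^j$ once every $2^j$ steps. Gossip would spend $2^{4j/3}$ rounds on this. Algorithm 1 spends about $2^j$, which just keeps pace with the steps.

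**Example 2.** Suppose the multipliers $s_i$ were omitted. A worker with $V=\{c:\sum_ic_i=0\}$ would have almost full rank. Yet its packets would not change if all $\gamma_i$ were shifted by the same vector. The multipliers place the common signal in a random direction independent of $V$. This makes rank act as a number of samples.

Xian et al. [1, Section 3.3] warn that normalizing local gradients biases their average. The weights in (2) avoid this effect because they sum to one and do not depend on the gradients.

## 4 Convergence Analysis

The conditions on $f_i$ and $g_i$ hold on all of $\mathbb R^{d_1}\times\mathbb R^{d_2}$.

**Assumption 1.** (Mean-Square Smoothness). $\mathbb E\|g_i(z;\xi)-g_i(z';\xi)\|^2\le L^2\|z-z'\|^2$.

**Assumption 2.** (Bounded Variance). $\mathbb Eg_i(z;\xi)=\nabla f_i(z)$ and $\mathbb E\|g_i(z;\xi)-\nabla f_i(z)\|^2\le\sigma^2$.

**Assumption 3.** (Initial Point). $y^{\rm in}\in\mathcal Y$, $\Phi(x^{\rm in})-\inf\Phi\le\Delta$ and $\|\nabla f(x^{\rm in},y^{\rm in})\|\le\Gamma$.

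**Assumption 4.** (Connectivity). Every $\mathcal G_\tau$ is strongly connected. The sequence may depend on the algorithm and the objective, but it is fixed before the samples and coins are drawn.

**Assumption 5.** (Strong Concavity). Let
$$B_i(x;y,y')=f_i(x,y)+\langle\nabla_yf_i(x,y),y'-y\rangle-f_i(x,y').$$
Then $B_i(x;y,y')\ge\frac\mu2\|y'-y\|^2$. Moreover, for some $\omega\in[1,\kappa]$, the $y$-part of the oracle satisfies
$$\mathbb E\|g_i^y(x,y;\xi)-g_i^y(x,y';\xi)\|^2\le2\omega LB_i(x;y,y'). \tag{5}$$

**Assumption 6.** (Similarity). Each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz, where $\delta\in[0,2L]$.

The parameters $\omega$ and $\delta$ add no restriction, since $\omega=\kappa$ and $\delta=2L$ always work. If $g_i$ is the gradient of an $L$-smooth sample loss that is concave in $y$, as in [1], co-coercivity gives $\omega=1$. No bound on $\|\nabla f_i-\nabla f\|$ is assumed. Recall that $\varphi=\min\{\delta/\mu,\sqrt{\delta/\mu}\}$.

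**Theorem 1.** *Under Assumption 4, Algorithm 1 completes any scheduled method at some worker. It spends*
$$O\big(\sqrt b\,\log^4(2n)+b/n\big)\ \text{ rounds per local request},\qquad O(n+b/n)\ \text{ rounds per global request}.$$
*Fix any Euclidean norm, and put $v_i^2=\mathbb E\|X_i-\mathbb EX_i\|^2$ and $\beta=\max_i\|\mathbb EX_i-\bar\gamma\|$. In every completed run, each answer satisfies, conditionally on the earlier part of that run,*
$$\mathbb E\|\hat\gamma-\bar\gamma\|^2\le\frac{\max_iv_i^2}b+2\beta^2\quad\text{(local)},\qquad \mathbb E\|\hat\gamma-\bar\gamma\|^2\le\frac{\sum_iv_i^2}{nb}\quad\text{(global)}. \tag{6}$$
*A message contains the method's memory, one further vector and $O(n)$ scalars. After $n-1$ more rounds, all workers hold the same output.*

**Theorem 2.** *Let Assumptions 1 to 6 hold, and let $\epsilon^2\le\min\{L\Delta,\sigma^2/\omega\}$. CoDM, run with accuracy $\epsilon/10$, outputs $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ within*
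$$O\Big(\frac{\sqrt\omega\,\kappa\sigma L\Delta}{n\epsilon^3}\Big)+H\Big[\frac{L\Delta}{\epsilon^2}\Big(\sqrt{\omega\kappa}+\frac{\omega\kappa}n+n\varphi\Big)+R_0\Big] \tag{7}$$
*rounds. Here $H$ is $\kappa^{o(1)}$ times a polylogarithm of $n$, $T$ and $2+\Gamma/\epsilon$, and*
$$R_0=n+\frac{\kappa^2\sigma^2}{n\epsilon^2}.$$
*If all $f_i$ are known to coincide, the first term of $R_0$ can be replaced by $\min\{n,\kappa\sigma/\epsilon\}$. Each message contains $O(\log(\kappa T))$ vectors and $O(n)$ scalars.*

An algorithm started at the origin is *zero-respecting* if each worker's queries and output use only coordinates that have been nonzero in some oracle answer in its causal past. For $\mathcal Y=\mathbb R^{d_2}$, both DM-HSGD and CoDM are zero-respecting.

**Theorem 3.** *There is an absolute constant $C$ for which the following holds. Let $\kappa\ge C$, $\omega\in[1,\kappa]$, $\delta\in[0,2L]$ and $\bar\sigma\ge1$. Suppose $L\Delta/\epsilon^2\ge C\max\{\bar\sigma,\log(2n),\mu/\delta\}$, where the last entry is omitted if $\delta=0$. Consider a zero-respecting algorithm that guarantees $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ within $R$ rounds, in every dimension, under Assumptions 1 to 6. It may know the network and send messages of any size. On every network,*
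$$R=\Omega\Big(\frac{L\Delta}{\epsilon^2}\Big(\sqrt\kappa+\frac{\sqrt\omega\,\kappa\sigma}{n\epsilon}\Big)\Big). \tag{8}$$
*On the static undirected ring,*
$$R=\Omega\Big(\frac{L\Delta}{\epsilon^2}\Big(\sqrt{\omega\kappa}+n\varphi+\frac{\sqrt\omega\,\kappa\sigma}{n\epsilon}\Big)\Big). \tag{9}$$

Since $\bar\sigma\ge1$, the term $\omega\kappa/n$ in (7) is at most $\sqrt\omega\kappa\sigma/(n\epsilon)$. Comparing the bounds gives the following.

**Corollary 1.** *In the regime of Theorem 3, and up to $H$ and $R_0$, expression (9) is the worst-case complexity over all networks satisfying Assumption 4. An unknown, changing network is thus no worse than a known static ring. If also $\omega=1$ and $n\varphi\le\sqrt\kappa+\kappa\sigma/(n\epsilon)$, every such network has the same complexity as the complete graph.*

**Corollary 2.** *On a known fixed graph of diameter $D$, the term $n\varphi$ in (7) can be replaced by $D\varphi$, and the first term of $R_0$ by $D$. In the setting of [1], $D\le1+\ln n/(1-\lambda_W)$.*

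Indeed, a version then reaches every worker in $D$ rounds. A global request is answered by summing along an in-tree in $D$ more rounds, with the root answering only if it has all $n$ contributions. The bound on $D$ follows from $|(W^t)_{ij}-1/n|\le\lambda_W^t$.

## 5 Conclusion

We have determined the worst-case round complexity of (1) on unknown, changing directed networks, up to subpolynomial factors and a start-up cost. Theorem 1 does not use the minimax structure and applies to any scheduled method.

The results have limits. We have not removed the factor $\kappa^{o(1)}$, and the adversary is oblivious. The lower bounds concern zero-respecting algorithms. Their noisy instances satisfy the mean-square assumptions above, and we do not claim that they come from individually smooth, concave losses. Finally, the headers may be ill-conditioned. We give neither a finite-precision analysis nor experiments.

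## References

[1] W. Xian, F. Huang, Y. Zhang, H. Huang. A faster decentralized algorithm for nonconvex minimax problems. NeurIPS, 2021.

[2] H. Zhang, M. Zhang, Z. Xu, Y.-H. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.

[3] L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. AISTATS, 2024.

[4] T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.

[5] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

[6] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.

[7] L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS, 2020.

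[8] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[9] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

[10] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[11] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[14] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

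[15] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[16] X. Huang, K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv:2211.00533.

[17] D. Metelev et al. Decentralized finite-sum optimization over time-varying networks. arXiv:2402.02490.

[18] A. Nedić, A. Olshevsky. Distributed optimization over time-varying directed graphs. IEEE Trans. Automat. Control, 2015.

[19] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218.

[20] F. Kuhn, N. Lynch, R. Oshman. Distributed computation in dynamic networks. STOC, 2010.

[21] T. Ho et al. A random linear network coding approach to multicast. IEEE Trans. Inform. Theory, 2006.

[22] B. Haeupler, D. Karger. Faster information dissemination in dynamic networks via network coding. PODC, 2011.

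[23] S. Nakamoto. Bitcoin: a peer-to-peer electronic cash system. 2008.

# A Proof of Convergence Analysis

## A.1 Basic Lemmas

Consider $t$ coding rounds, renumbered $1,\dots,t$, of a version that every recipient adopts and keeps. Let $I$ be the set of sources.

The *time-expanded graph* has memory vertices $(v,\tau)$. It also has *unit vertices*: $[i,0]$ for each source packet and $[v,\tau]$ for each broadcast. Its edges are
$$[i,0]\to(i,0),\qquad (v,\tau-1)\to(v,\tau),\qquad (v,\tau-1)\to[v,\tau],$$
and $[v,\tau]\to(w,\tau)$ whenever $v\to w$ in $\mathcal G_\tau$. A *cut* for worker $a$ is a set of unit vertices that meets every path from a source vertex to $(a,t)$.

**Lemma 1.** *Almost surely, every worker has a cut whose size is at most its final rank. If all workers are sources and $t\ge n-1$, every final rank is $n$.*

*Proof.* If the smallest cut for $a$ has size $r$, the max-flow min-cut theorem gives $r$ paths with no common unit vertex. Choose coefficients in $\{0,1\}$ that forward the source packets along these paths. This gives rank at least $r$. Hence some $r\times r$ minor of the headers at $a$ is a nonzero polynomial in the coefficients, and it is almost surely nonzero.

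For the second claim, fix a cut for $a$. Let $Z_\tau$ be the set of $v$ such that $(v,\tau)$ reaches $(a,t)$ while avoiding the cut. The cut contains the source vertex of each member of $Z_0$. If $Z_0$ contains every worker, we are done. Otherwise each $\mathcal G_\tau$ has an edge entering $Z_\tau$. So either $Z_{\tau-1}\supsetneq Z_\tau$, or the cut contains a broadcast of round $\tau$. The cut therefore has size at least $1+t\ge n$. $\square$

**Lemma 2.** *Let $u,u'$ be iterates, $d=|A_\lambda(u')-A_\lambda(u)|_\lambda$ and $X_i=g_i(z';\xi)-g_i(z;\xi)$. Then $\|z'-z\|_\lambda\le d$, and*
$$\frac1n\sum_i\mathbb E|X_i|_\lambda^2\le\frac{12\omega L}\lambda d^2,\qquad \mathbb E|X_i|_\lambda^2\le\frac{12\omega L}\lambda\Big(1+\frac{8\delta}\lambda\Big)d^2,\qquad |\mathbb EX_i-\bar\gamma|_\lambda\le\frac{8\delta}\lambda d.$$

*Proof.* Put
$$M_i=\langle\mathbb EX_i^x,x'-x\rangle-\langle\mathbb EX_i^y,y'-y\rangle+4L\|x'-x\|^2+(\lambda-\mu)\|y'-y\|^2.$$
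The two inner-product terms add up to
$$\begin{aligned}
B_i(x;y,y')+B_i(x';y',y)&+\big[f_i(x',y)-f_i(z)-\langle\nabla_xf_i(z),x'-x\rangle\big]\\
&+\big[f_i(x,y')-f_i(z')-\langle\nabla_xf_i(z'),x-x'\rangle\big].
\end{aligned}$$
Each bracket is at least $-\frac L2\|x'-x\|^2$. Hence
$$M_i\ge\|z'-z\|_\lambda^2,\qquad M_i\ge B_i(x;y,y')+L\|x'-x\|^2.$$
By monotonicity of the normal cone, the mean $\bar M$ of the $M_i$ is at most $d\|z'-z\|_\lambda$. Thus $\|z'-z\|_\lambda\le d$ and $\bar M\le d^2$.

Since $\lambda\le8L$, we have $\|z\|^2\le8\|z\|_\lambda^2/\lambda$ and $|r|_\lambda^2\le8\|r\|^2/\lambda$. Assumption 1 then gives $\mathbb E\|X_i^x\|^2/L\le8LM_i/\lambda$. Passing through $(x,y')$ and using (5) gives
$$\mathbb E\|X_i^y\|^2\le4\omega LB_i(x;y,y')+2L^2\|x'-x\|^2\le4\omega LM_i.$$
So $\mathbb E|X_i|_\lambda^2\le12\omega LM_i/\lambda$. Finally, Assumption 6 gives $M_i\le\bar M+\delta\|z'-z\|^2$ and $\|\mathbb EX_i-\bar\gamma\|\le\delta\|z'-z\|$. The three bounds follow. $\square$

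**Lemma 3.** *For a point $x$ and an iterate $u'$, put $e=G(u')+(4L(x'-x),0)$. Then*
$$|G(u')|_\mu^2\le11(\Phi(x)-\Phi(x'))+8|e|_\mu^2. \tag{10}$$
*If $x$ is the $x$-part of an iterate $u$, then also*
$$\|\nabla\Phi(x')\|\le\sqrt L\,\big(4|G(u)|_\mu+(5+\sqrt\kappa)|e|_\mu\big). \tag{11}$$

*Proof.* Smoothness and Young's inequality give
$$f(z')\le f(x,y')+\langle e_x,x'-x\rangle-\tfrac72L\|x'-x\|^2\le\Phi(x)-3L\|x'-x\|^2+\frac{\|e_x\|^2}{2L}.$$
Strong concavity gives $\Phi(x')\le f(z')+\|e_y\|^2/(2\mu)$. Therefore
$$3L\|x'-x\|^2\le\Phi(x)-\Phi(x')+\tfrac12|e|_\mu^2.$$
Together with $|G(u')|_\mu^2\le32L\|x'-x\|^2+2|e|_\mu^2$, this proves (10).

Next, $A_\mu(u')-A_\mu(u)=e-G(u)$. Lemma 2 gives $\sqrt L\|x'-x\|\le|e|_\mu+|G(u)|_\mu$, so
$$\|\nabla_xf(z')\|\le\sqrt L\,(5|e|_\mu+4|G(u)|_\mu).$$
Let $y^*$ maximize $f(x',\cdot)$ over $\mathcal Y$. Strong concavity gives $\|y'-y^*\|\le\|e_y\|/\mu\le|e|_\mu/\sqrt\mu$. Danskin's formula $\nabla\Phi(x')=\nabla_xf(x',y^*)$ now gives (11). $\square$

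## A.2 Important Conclusions

The first lemma says that the adversary can keep all ranks small only by letting the query spread.

**Lemma 4.** *In the setting of Lemma 1, let $m=|I|\ge4Jk$ and $t=12J^3k$. Almost surely, either some worker reaches rank $k$, or more than $2m$ workers are reachable from $I$ within the $t$ rounds.*

*Proof.* Let $I_\tau$ be the set reachable from $I$ by round $\tau$. Suppose $|I_t|\le2m$ and all ranks are below $k$. By Lemma 1, each $a\in I_t$ has a cut $K_a$ with $|K_a|<k$. Define
$$S_v(\tau)=\{a\in I_t:\ (v,\tau)\text{ reaches }(a,t)\text{ while avoiding }K_a\}.$$
These sets have three properties.

- (a) $S_v(\tau)\subseteq S_v(\tau-1)$, and $v\in S_v(t)$ for $v\in I_t$.
- (b) If $v\to w$ in $\mathcal G_\tau$ and $a\in S_w(\tau)$, then $a\in S_v(\tau-1)$ or $[v,\tau]\in K_a$.
- (c) If $i\in I$ and $a\in S_i(0)$, then $[i,0]\in K_a$.

Call $M\subseteq I_t$ a *cover at time $\tau$* if it meets $S_v(\tau)$ for every $v\in I_\tau$. By (a), it is then a cover at all earlier times. By (c), every cover satisfies
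$$|M|>m/k\ge4J. \tag{12}$$

We claim that a cover $M$ at time $\tau_0\ge12J^2k$ yields a cover of size at most $\frac34|M|$ at time $\tau_0-12J^2k$. This proves the lemma. Indeed, $I_t$ is a cover at time $t$, and $J$ applications of the claim give a cover of size at most $2m(3/4)^J\le m/(4k)$. This contradicts (12).

To prove the claim, fix $\tau\in(\tau_0-12J^2k,\tau_0]$. For $v\in I_\tau$, call the nonempty set $T_v(\tau)=S_v(\tau)\cap M$ the *type* of $v$. Call $v$ *light* if $|T_v(\tau)|<J$. Choose a maximal family of light workers with pairwise disjoint types, and let $q_\tau$ be its size.

*Step 1: some $q_\tau$ is at most $|M|/(4J)$.* Suppose not. Then every $q_\tau\ge2$ by (12). For each chosen worker $u$, put
$$Z_u=\{v\in I_\tau:T_v(\tau)\subseteq T_u(\tau)\}.$$
These sets are nonempty and disjoint. Each is therefore a proper subset of the workers and has an outgoing edge $v\to w$ in $\mathcal G_\tau$.

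If $v\in I_{\tau-1}$, then $w\in I_\tau\setminus Z_u$, so $T_w(\tau)$ has an element outside $T_v(\tau)$. By (b), the pair $(v,\tau)$ thus falls into one of three classes.

1. $v\in I_\tau\setminus I_{\tau-1}$. There are at most $2m$ such pairs.
2. $[v,\tau]\in K_a$ for some $a\in M$. There are fewer than $k|M|$ such pairs.
3. $v$ is light at time $\tau$ and $T_v(\tau-1)\supsetneq T_v(\tau)$. There are at most $2m(J-1)$ such pairs.

Different sets $Z_u$ give different workers $v$. By (12),
$$\sum_\tau q_\tau<2mJ+k|M|<3Jk|M|.$$
But we supposed that each of the $12J^2k$ terms exceeds $|M|/(4J)$, which is a contradiction.

*Step 2: a smaller cover.* Take $\tau$ from Step 1. The union of the chosen types has at most $|M|/4$ elements. By maximality, it meets the type of every light worker.

For the other workers, keep each element of $M$ independently with probability $1/4$. Then add one element for each non-light worker whose type was missed. The expected number of elements used is at most
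$$|M|/4+2m(3/4)^J\le|M|/4+m/(4k)\le|M|/2.$$
Some outcome therefore gives a cover of total size at most $\frac34|M|$ at time $\tau$, and hence at all earlier times. $\square$

The second lemma turns rank into statistical accuracy.

**Lemma 5.** *Suppose $V$ has dimension $r\ge4$, and that $V$, $s$ and the samples are independent. If each source averages $k$ samples, then (2) satisfies*
$$\mathbb E\|\hat\gamma-\bar\gamma\|^2\le\frac{5\max_iv_i^2}{rk}+2\beta^2.$$

*Proof.* Condition on $V$ and write $P=P_V$. The vectors $p=Ps$ and $p'=s-p$ are independent centered Gaussians. The weights in (2) are
$$w_i=\frac{p_i^2}{\|p\|^2}+\frac{p_ip_i'}{\|p\|^2},\qquad\sum_iw_i=1.$$
The vector $p/\|p\|$ is uniform on the unit sphere of $V$, so its $i$-th coordinate has fourth moment $3P_{ii}^2/(r(r+2))$. Also $\sum_iP_{ii}^2\le r$ and $\mathbb E\|p\|^{-2}=1/(r-2)$. The cross terms have mean zero, and hence
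$$\mathbb E\sum_iw_i^2\le\frac3{r+2}+\frac1{r-2}\le\frac5r.$$
Given the weights, $\sum_iw_i(\gamma_i-\mathbb EX_i)$ is a sum of independent centered vectors. It contributes at most $5\max_iv_i^2/(rk)$.

The remaining error is $\sum_iw_ih_i$, where $h_i=\mathbb EX_i-\bar\gamma$. The first part of the weights gives a convex combination of the $h_i$, of norm at most $\beta$. Given $p$, the second part is centered. Since the covariance of $p'$ is at most the identity, its second moment is at most
$$\sum_i\frac{p_i^2\|h_i\|^2}{\|p\|^4}\le\frac{\beta^2}{\|p\|^2}.$$
The two parts contribute at most $\beta^2(1+1/(r-2))\le2\beta^2$. $\square$

The next two lemmas concern the optimization layer. They assume only that requests are answered as in (6).

**Lemma 6.** *At every level, conditionally on the inputs:*

1. *The error of $\mathrm{Measure}_\lambda(u,u',\theta)$ has mean square at most $\theta^2|A_\lambda(u')-A_\lambda(u)|_\lambda^2$ in the norm $|\cdot|_\lambda$.*
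2. *The output of $\mathrm{Step}_\lambda(u,r)$ satisfies $\mathbb E|A_\lambda(u')-A_\lambda(u)-r|_\lambda^2\le|r|_\lambda^2/4$.*
3. *The output of $\mathrm{Move}_\lambda(u,r,\theta)$ satisfies the same bound with $\theta^2$ in place of $1/4$.*

*Proof.* We drop the subscript from $|\cdot|_\lambda$.

*Part 1.* Use Lemma 2 and (6). For a local request, $v_i^2\le24\omega Ld^2/\lambda$ and $\beta\le\theta d/2$. Each term in (6) is then at most $\theta^2d^2/2$. For a global request, the bound is $\theta^2d^2/4$.

*Part 2 implies part 3.* Let $a_l$ be the root mean square of $|A_\lambda(u')-A_\lambda(u)-r|$ after $l$ updates. The next measurement has root mean square error $a_l'\le\theta(|r|+a_l)/12$. Thus
$$a_{l+1}\le\tfrac12(a_l+a_l')+a_l'\le\tfrac58a_l+\tfrac18\theta|r|.$$
So $a_l\le((5/8)^l+\theta/3)|r|$, which is at most $\theta|r|$ at the end.

*Part 2 for $\lambda=8L$.* By the optimality condition for a projection, (3) defines an iterate. Since $y=P_{\mathcal Y}(y+\nu/(\lambda-\mu))$, we have $\|y'-y\|\le\|r_y\|/(7L)$. Up to the sign of its $y$-part, the error is $\nabla f(z')-\nabla f(z)$. Its squared norm is at most
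$$L\|z'-z\|^2\le\frac{\|r_x\|^2}{16L}+\frac{\|r_y\|^2}{49L}\le\frac{|r|^2}4.$$

*Part 3 at $\lambda'=\rho\lambda$ implies part 2 at $\lambda$.* Put $c=A_\lambda(u)+r$ and $E(u')=A_\lambda(u')-c$. Define
$$h(x,y)=f(x,y)+2L\|x\|^2-\tfrac{\lambda-\mu}2\|y\|^2-\langle c_x,x\rangle+\langle c_y,y\rangle,\qquad\psi(y)=-\min_xh(x,y).$$
Then $E(u')=(\nabla_xh(z'),\nu'-\nabla_yh(z'))$. The function $h$ is $L$-strongly convex in $x$, and $\psi$ is $\lambda$-strongly convex. Let $y^\circ$ minimize $\psi$ over $\mathcal Y$.

For every iterate $u'$ and every $w\in\mathcal Y$,
$$\psi(w)\ge-h(x',w)\ge\psi(y')-\frac{\|E_x(u')\|^2}{2L}+\langle E_y(u'),w-y'\rangle+\frac\lambda2\|w-y'\|^2.$$
If $E(u')=(0,q)+e$, Young's inequality turns this into
$$\psi(w)\ge\psi(y')+\langle q,w-y'\rangle+\frac\lambda4\|w-y'\|^2-|e|^2. \tag{13}$$

Let $\Psi_l=\psi(y_l)-\psi(y^\circ)+\frac\lambda4\|v_l-y^\circ\|^2$. Taking $u'=u$, $q=0$ and $w=y^\circ$ in (13) gives $\Psi_0\le|r|^2$.

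Let $e_l$ be the error of the call to Move in (4). Since $A_{\lambda'}=A_\lambda+(0,(\lambda'-\lambda)y)$, we have $E(u_{l+1})=(0,q_l)+e_l$. Expanding the update of $v_l$ and using convexity gives
$$\begin{aligned}
\tfrac\lambda4\|v_{l+1}-y^\circ\|^2\le{}&\tfrac{(1-\alpha)\lambda}4\|v_l-y^\circ\|^2+\tfrac{\alpha\lambda}4\|y_{l+1}-y^\circ\|^2+\tfrac{\alpha^2}\lambda\|q_l\|^2\\
&-\alpha\langle q_l,y_{l+1}-y^\circ\rangle-\alpha(1-\alpha)\langle q_l,v_l-y_{l+1}\rangle.
\end{aligned}$$
Add (13) for $u'=u_{l+1}$, with weight $\alpha$ at $w=y^\circ$ and weight $1-\alpha$ at $w=y_l$. We have $y_l-y_{l+1}+\alpha(v_l-y_{l+1})=(1+\alpha)q_l/(\lambda'-\lambda)$ and $\frac{1-\alpha^2}{\lambda'-\lambda}-\frac{\alpha^2}\lambda\ge\frac1{2\lambda'}$. Hence
$$\Psi_{l+1}\le(1-\alpha)\Psi_l-\frac{\|q_l\|^2}{2\lambda'}+|e_l|^2. \tag{14}$$

Put $\eta=1/(100\rho)$, and suppose inductively that $\mathbb E\Psi_l\le|r|^2$. Both $y_l$ and $v_l$ lie within squared distance $4\Psi_l/\lambda$ of $y^\circ$. So $\mathbb E\|\tilde y_l-y_0\|^2\le16|r|^2/\lambda$. Part 3 and the inequality $|\cdot|^2\le\rho|\cdot|_{\lambda'}^2$ give
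$$\mathbb E|e_l|^2\le\frac{2\rho(1+16\rho)}{(100\rho^2)^2}|r|^2\le\alpha\eta|r|^2.$$
By (14), the induction continues and $\mathbb E\Psi_K\le((1-\alpha)^K+\eta)|r|^2\le2\eta|r|^2$. Since $\Psi_{K+1}\ge0$, (14) also gives $\mathbb E\|q_K\|^2/\lambda\le6\rho\eta|r|^2$. Therefore
$$\mathbb E|E(u_{K+1})|^2\le(12\rho\eta+2\eta)|r|^2\le|r|^2/4.$$
Downward induction over the levels completes the proof. $\square$

**Lemma 7.** *One call of $\mathrm{Step}_\mu$, or of $\mathrm{Move}_\mu$ with $\theta=1/20$, issues requests with*
$$\sum\sqrt b\le\kappa^{o(1)}\sqrt{\omega\kappa},\qquad\sum b\le\kappa^{o(1)}\omega\kappa.$$
*At most $\kappa^{o(1)}\varphi$ of them are global.*

*Proof.* A call of Step makes at most $C\sqrt\rho\log^2\rho$ calls of Step and of Measure at the next level. So there are $O((C\log^2\rho)^\ell\rho^{j/2})$ requests at level $\rho^j\mu$. Each has size $O(\omega\kappa\rho^{4-j})$.

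They are global only if $\rho^j=O(\rho^2\delta/\mu)$. In that case $\rho^{j/2}=\min\{\rho^j,\rho^{j/2}\}=O(\rho^2\varphi)$. Summing over $j$ gives all three bounds with the factor
$$O\big((\ell+1)\rho^4(C\log^2\rho)^\ell\big).$$
Both $\ell$ and $\log\rho$ are $\Theta(\sqrt{\log(8\kappa)})$, so this factor is $\kappa^{o(1)}$. $\square$

## A.3 Proof for Main Theorems

### Proof of Theorem 1

*Time.* Consider the first version of height $h$ to be born, with ties broken by identifier. Until height $h+1$ appears, it is the best version in existence. Every recipient therefore adopts and keeps it. By strong connectivity, it gains a holder in each round until everyone holds it.

Under the first timetable, there are at least $4Jk$ holders after the wait. By Lemma 4, each phase either creates height $h+1$ or more than doubles the number of holders. So at most $1+\log_2n$ phases are needed. Since $k\le n$, this takes $O(\sqrt b\log^4(2n))$ rounds.

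Under the second timetable, every worker is a source. Lemma 1 gives an answer within $O(n+b/n)$ rounds. A local request uses this timetable only if $n<4Jk$, and then $n=O(\sqrt b\log(2n))$.

Summing over the heights gives the time bound. The best final version reaches everyone in $n-1$ more rounds.

*Accuracy.* We must check that competition between versions introduces no selection bias. Fix the graph sequence. All decisions in Algorithm 1 depend only on heights, birth rounds, identifiers and ranks. Given the earlier decisions, a worker's header matrix is polynomial in the Gaussian coefficients, so its rank is almost surely constant. By induction over rounds, the whole family tree of versions is almost surely deterministic, as are all source sets.

Fix a branch of this tree. The samples, multipliers and coefficients drawn for one version are independent of each other and of those drawn for its ancestors. Lemma 5 therefore applies conditionally on the earlier part of the branch. Since $r\ge k$ and $k^2\ge16b$, it gives the local bound in (6).

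Under the second timetable, the answer is an unbiased mean of $\lceil b/n\rceil$ samples from every worker. It satisfies both bounds in (6). $\square$

### Proof of Theorem 2

We run the algorithm with parameter $\epsilon$ and prove accuracy $10\epsilon$. Write $|\cdot|=|\cdot|_\mu$, $\bar\epsilon=\epsilon/\sqrt L$ and $G_t=G(u_t)$. The sizes and types of all requests are fixed in advance, so Theorem 1 applies. All second moments below are finite, by induction from Lemmas 2 and 6.

*The routine Prox.* Let $a_l$ be the root mean square of $|G(u')+(4L(x'-x),0)|$ after $l$ updates. Each estimate has root mean square error at most $\bar\epsilon/(6\sqrt\kappa)$. Lemma 6 gives $a_{l+1}\le a_l/2+\bar\epsilon/(4\sqrt\kappa)$. Hence the final residual $e$ satisfies
$$\mathbb E|e|^2\le\bar\epsilon^2/\kappa\qquad\text{whenever }a_0\le\max\{\Gamma/\sqrt\mu,\bar\epsilon\}. \tag{15}$$
Applying (10) to the first call gives
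$$\mathbb E|G_0|^2+11\,\mathbb E(\Phi(x_0)-\inf\Phi)\le11\Delta+8\bar\epsilon^2. \tag{16}$$

*The estimator.* For a sequence $a$, write $[a]=(\sum_{t<T}\mathbb E|a_t|^2)^{1/2}$. Put
$$\zeta_t=\hat G_t-G_t,\qquad D_t=A_\mu(u_{t+1})-A_\mu(u_t),\qquad e_t=D_t+G_t,$$
with $D_{T-1}=e_{T-1}=0$.

Consider the difference estimated at a time $t$ with index $j$. If the cap is inactive, Lemma 6 applies. If it is active, we use $v_i^2\le4\sigma^2/\mu$ and the same bound on $\beta$ as before. In both cases the mean square error is at most
$$\theta_j^2\Big(4^{-j}\,\mathbb E\Big|\sum_{s=t-2^j}^{t-1}D_s\Big|^2+\bar\epsilon^2\Big)\le\theta_j^2\Big(2^{-j}\sum_{s=t-2^j}^{t-1}\mathbb E|D_s|^2+\bar\epsilon^2\Big).$$

The error $\zeta_t$ is $\zeta_0$ plus one such error for each nonzero binary digit of $t$. An error with index $j$ occurs in $2^j$ of the $\zeta_t$, and the windows with index $j$ are disjoint. Index $j$ therefore contributes at most $\theta_j([D]+\sqrt T\bar\epsilon)$ to $[\zeta]$. Since $\sum_j\theta_j\le1/20$ and $\mathbb E|\zeta_0|^2\le\bar\epsilon^2/400$, the triangle inequality gives
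$$[\zeta]\le\tfrac1{20}\big([D]+2\sqrt T\bar\epsilon\big).$$

*Descent.* By Lemma 6,
$$[D]\le\tfrac{21}{20}([G]+[\zeta]),\qquad[e]\le\tfrac1{20}([G]+[\zeta])+[\zeta].$$
These inequalities give $[\zeta]\le0.06[G]+0.11\sqrt T\bar\epsilon$, and then $[e]\le([G]+\sqrt T\bar\epsilon)/8$.

For $t<T-1$ we have $e_t=G_{t+1}+(4L(x_{t+1}-x_t),0)$. Summing (10) and using (16),
$$[G]^2\le11\Delta+8\bar\epsilon^2+\tfrac14\big([G]^2+T\bar\epsilon^2\big).$$
Since $\bar\epsilon^2\le\Delta\le T\bar\epsilon^2/40$, it follows that $[G]^2\le T\bar\epsilon^2$. The random iterate thus has $\mathbb E|G_t|^2\le\bar\epsilon^2$. By (15) and (11), $\mathbb E\|\nabla\Phi(\hat x)\|^2\le100\epsilon^2$.

*Cost.* There are at most $T/2^j$ estimator requests with index $j$. Each has size $O(\omega\kappa\min\{4^j,\bar\sigma^2\}/\theta_j^2)$. Their sizes sum to
$$O\Big(T\omega\kappa\bar\sigma\sum_j\min\{2^j/\bar\sigma,\bar\sigma/2^j\}^{1/2}\Big)=O(T\sqrt\omega\,\kappa\sigma/\epsilon).$$
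The square roots of their sizes sum to $O(T\sqrt{\omega\kappa}\log^2T)$. They are global only if $2^{-j}=O((\delta/\mu)\log T)$, so $O(T\varphi\log T)$ of them are global.

Lemma 7 accounts for the calls of Move and Step. There remain logarithmically many one-point requests of size $O(\kappa^2\sigma^2/\epsilon^2)$, which cost $O(R_0)$ rounds each. If all $f_i$ coincide, these have $\beta=0$ and may be declared local. Theorem 1 now gives (7) and its stated variant.

Finally, the method stores $O(1)$ vectors for each recursion level and each binary digit of $t$. It also stores the output iterate, whose index can be drawn before the loop. This is $O(\log(\kappa T))$ vectors. $\square$

### Proof of Theorem 3

We take $\mathcal Y=\mathbb R^{d_2}$. Below, $c,c_0,c_1$ are small absolute constants and $K,C_1,C_2$ are large ones.

*Step 1: a relay.* For an integer $m\ge1$, define a symmetric matrix $Q$ on $\mathbb R^{m+1}$ by
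$$w^TQw=\sum_{j=0}^{m-1}(w_{j+1}-w_j)^2+\frac{w_0^2+w_m^2}m+\frac{\|w\|^2}{m^2}.$$
Let $h=Q^{-1}e_m$. Summing rows of $Qh=e_m$ gives
$$h_{j+1}-h_j=\frac{h_0}m+\frac1{m^2}\sum_{i\le j}h_i\quad(j<m),\qquad\frac{h_0+h_m}m+\frac1{m^2}\sum_ih_i=1.$$
Thus $h$ is positive and increasing, $h_{j+1}\le(1+2/m)h_j$, and $m/4\le h_m\le m$. So $h_0$ and $h_m$ are both $\Theta(m)$. Put
$$\mathcal R(a,b,w)=\sqrt{2/h_0}\,(aw_0-bw_m)-\tfrac12w^TQw+\Big(2-\frac{h_m}{h_0}\Big)a^2+\Big(\frac12-\frac{h_m}{h_0}\Big)b^2.$$
Since $Q^{-1}_{00}=Q^{-1}_{mm}=h_m$ and $Q^{-1}_{0m}=h_0$, we have $\max_w\mathcal R=\frac12(b-2a)^2$.

*Step 2: the chain.* Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,\frac12]$ and $S=1$ on $[1,\infty)$. Let $\Lambda=\pi/2+\arctan$. For $\eta\in(0,1]$, $x\in\mathbb R^{2N}$ and $v=(a,b)\in\mathbb R^{2N}$, with $b_0=1$, define
$$F(x,v,w)=\eta\sum_{t=1}^N\Big[-S(b_{t-1})\Lambda(a_t)+\tfrac12\min\{a_t,0\}^2+\mathcal R(a_t,b_t,w_t)\Big]-\frac K2\|v-x\|^2.$$
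The dual variable is $y=(v,w)$. We call the terms $-S(b_{t-1})\Lambda(a_t)$ *gates* and the terms $-\frac12(w_{t,j+1}-w_{t,j})^2$ *springs*.

Maximizing the sum over $w$ gives a function $U(v)$ whose smoothness constant is absolute. Take $K$ at least one larger than that constant.

Suppose $b_N=0$, and let $t$ be the first index with $b_t<1$. If $a_t\ge1$, then $\partial_{b_t}U\le-1$. Otherwise
$$\partial_{a_t}U+2\partial_{b_t}U\le-\Lambda'(a_t)+\min\{a_t,0\}\le-\tfrac12.$$
In both cases $\|\nabla U(v)\|\ge1/5$.

Let $\Phi_F=\max_yF$, with maximizer $v^*$ in the $v$-block. Then $\nabla\Phi_F(x)=K(v^*-x)=\eta\nabla U(v^*)$, so $\eta\|\nabla U(x)\|\le2\|\nabla\Phi_F(x)\|$. Thus $\|\nabla\Phi_F(x)\|\ge\eta/10$ whenever the coordinate of $x$ paired with $b_N$ is zero.

Moreover, $\Phi_F\ge-\pi\eta N$. Since $U(0)\le0$ and $\|\nabla U(0)\|=1$, we have $\Phi_F(0)\le\eta/2$. The initial gap is therefore at most $4\eta N$.

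*Step 3: scaling.* Put $\mathcal E=400\epsilon^2/(\eta^2c_0L)$ and
$$f(x,v,w)=\mathcal E\,F\Big(\sqrt{\tfrac{c_0L}{\mathcal E}}\,x,\ \sqrt{\tfrac\mu{\mathcal E}}\,v,\ m\sqrt{\tfrac\mu{\eta\mathcal E}}\,w\Big),\qquad N=\Big\lfloor\frac\Delta{4\eta\mathcal E}\Big\rfloor.$$
In every case below, the hypotheses ensure $N\ge2$ and $N=\Theta(\eta L\Delta/\epsilon^2)$. The initial gap is at most $\Delta$. We have $\|\nabla\Phi(x)\|\ge2\epsilon$ while the coordinate paired with $b_N$ is zero. So the algorithm must reach that coordinate with probability greater than $1/2$.

The following two properties remain true if gates and springs receive arbitrary weights in $[0,4]$.

- *Strong concavity.* By Young's inequality, the terms $(w_0^2+w_m^2)/m$ absorb the couplings in $\mathcal R$ at a cost of $O(1)$ curvature in $v$. For large $K$, the dual Hessian of $F$ is thus at most $-\mathrm{diag}(I,\eta m^{-2}I)$ almost everywhere. Hence $f$ is $\mu$-strongly concave.
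- *Smoothness.* The smoothness constant of $f$ is $O(Kc_0L+K\mu+m^2\mu)$. It is at most $L/2$ if $c_0$ is small, $\kappa$ is large and $m\le c_1\sqrt\kappa$.

Order the coordinates as $a_1,w_{1,0},\dots,w_{1,m},b_1,a_2,\dots$, placing each coordinate of $x$ with its partner in $v$. Define a worker's *progress* as the last position revealed in its causal past. An exact oracle call raises progress by at most one. It does so only through the term that links the two positions.

*Step 4: noise.* In the unscaled variables, let
$$\chi_t=S(b_{t-1})\max\Big\{0,\ 1-2\max_{s\ge t}|b_s|\Big\}.$$
At most one $\chi_t$ is nonzero. So $\chi=\sum_t\chi_te_{a_t}$ has norm at most one and is $O(1)$-Lipschitz. For $\xi\sim\mathrm{Bernoulli}(p)$, use the unbiased oracle
$$g=\nabla f-(\xi/p-1)\,\eta\sqrt{\mathcal E\mu}\,\chi.$$
If all positions from $a_t$ onward vanish, its $a_t$-coordinate is $-(\xi/p)\eta\sqrt{\mathcal E\mu}\,\chi_t$. Crossing a gate therefore requires $\xi=1$.

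The variance is $O(\epsilon^2/(\kappa p))$. The mean square difference of the noise at two points is $O(\eta^2\mu^2/p)\|y-y'\|^2$. Suppose
$$p\ge\frac{C_1\epsilon^2}{\kappa\sigma^2},\qquad\eta^2\le c\,\omega\kappa p. \tag{17}$$
Then the variance is at most $\sigma^2$, and that difference is at most $\frac12\omega L\mu\|y-y'\|^2$. Since $f$ is $L/2$-smooth and $\mu$-strongly concave, Assumptions 1, 2 and 5 hold.

*Step 5: four instances.* The first three use identical workers, so they satisfy Assumption 6 for every $\delta$.

(i) Use exact gradients, $\eta=1$ and $m=\lfloor c_1\sqrt\kappa\rfloor$. The largest progress grows by at most one per round. Hence $R\ge Nm=\Omega(\sqrt\kappa L\Delta/\epsilon^2)$.

(ii) Take $m=1$, $p=C_1\epsilon^2/(\kappa\sigma^2)$ and $\eta=c/\bar\sigma$, which satisfy (17). Reaching the end needs $N$ successes among $nR$ samples. By Markov's inequality,
$$R\ge\frac N{2np}=\Omega\Big(\frac{\sqrt\omega\,\kappa\sigma L\Delta}{n\epsilon^3}\Big).$$
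Instances (i) and (ii) prove (8).

(iii) On the ring, take $m=1$, $p=C_1/(\omega\kappa)$ and $\eta=c$. These satisfy (17) because $\bar\sigma\ge1$. If some worker reaches the end, tracing its progress backward gives $N$ successes at worker-round pairs $(i_t,\tau_t)$. They satisfy
$$1\le\tau_1<\dots<\tau_N\le R,\qquad \mathrm{dist}(i_{t-1},i_t)\le\tau_t-\tau_{t-1}.$$
There are at most $(eR/N)^N$ choices of rounds. By the arithmetic-geometric mean inequality, each allows at most $n(3R/N)^N$ choices of workers. Such a chain therefore exists with probability at most
$$n\big(3eR^2p/N^2\big)^N.$$
For $R\le N/(5\sqrt p)$, this is at most $n3^{-N}\le1/2$. Hence $R=\Omega(\sqrt{\omega\kappa}\,L\Delta/\epsilon^2)$.

(iv) It remains to obtain the term $n\varphi$. We may assume $\delta>0$. We may also assume $n\ge16$, since otherwise (i) suffices. Choose two arcs of $\lceil n/4\rceil$ workers at distance at least $n/8$, and use exact gradients.

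To *split* a family of terms, assign them alternately to the two arcs in chain order. Each term gets weight $n/\lceil n/4\rceil\le4$ on its arc and weight zero elsewhere. The average objective is still $f$. A split link can be crossed only in its own arc, so the first crossings of consecutive split links are $\Omega(n)$ rounds apart.

- If $\delta\le C_2\mu$, take $m=1$ and $\eta=c\delta/(C_2\mu)$, and split the $N$ gates. Then $f_i-f$ is $O(\eta\mu)$-smooth.
- If $\delta>C_2\mu$, take $\eta=1$ and $m=\lfloor c\sqrt{\delta/\mu}\rfloor$, and split the $Nm$ springs. Then $f_i-f$ is $O(m^2\mu)$-smooth. Here $1\le m\le c_1\sqrt\kappa$ for small $c$ and $C_2=c^{-2}$.

In both cases Assumption 6 holds, and there are $\Omega(\varphi L\Delta/\epsilon^2)$ split links. Hence $R=\Omega(n\varphi L\Delta/\epsilon^2)$.

The largest of the bounds from (ii), (iii) and (iv) is at least a third of their sum. This proves (9). $\square$
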